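# Two Additions per Multiplication for Outer Products of Long Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cussen and Ullman multiply matrices without a multiplier by building outer products from additions and copies. For vectors of $n$ integers of $b$ bits, their bound is roughly $b/\log n$ additions per product. We show that for long vectors the dependence on the word length can be removed. For every $\epsilon>0$ there is a $c$ such that, if $n\ge 2^{(\log 4b)^c}$, the outer product can be computed with $(2+\epsilon)n^2$ additions and subtractions. The program depends on one of the two vectors, and neither its construction nor copying is counted. The same total suffices for a whole product of an $n$-by-$d$ and a $d$-by-$n$ matrix if $n\ge 2^{(\log 4bd)^c}$. In this model the constant 2 is exact: if $b\le n$ and $b/\log n\to\infty$, almost every vector requires $(2-o(1))n^2$ additions. The results are asymptotic, and the hidden constants are impractically large.

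## 1 Introduction

In this paper we ask how many additions it takes to replace one multiplication in an outer product. Cussen and Ullman [5] argue that an adder-only design is attractive when the answer is one or two. Their theorem guarantees two when the length $n$ of the vectors is exponential in the number of bits $b$. We show that $2+\epsilon$ suffice as soon as $n$ is a large enough quasi-polynomial in $b$, and we prove a matching lower bound. In particular, if $b=(\log n)^r$ for any fixed $r>1$, the worst-case cost of an outer product is $(2+o(1))n^2$ additions, in the model of Section 1.2.

The idea is as follows. The method of [5] profits from duplicates, since a value that is needed many times is computed only once. The $n^2$ products usually contain no duplicates, so we create some. We place the products on the edges of a graph of high degree, store a value at each vertex, and subtract from each product the values at its two ends. With the right placement and vertex values, nearly all the remainders fall into large groups of equal values. Every product is then a sum of at most three entries of a table of size $\epsilon n^2$. A cruder method, costing a constant number of additions per entry, fills the table.

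### 1.1 Motivation and Background

The algorithm of [5] multiplies a vector by one scalar at a time. It uses at most $jn$ additions per scalar if $n\ge\frac{j+1}{2}\,b\,2^{b/j}$, so $j$ must exceed $b/\log n$. No such method can do much better. Pippenger [13] showed that the worst-case cost of an addition chain for $n$ numbers of $b$ bits is $b+(1+o(1))nb/\log(nb)+O(n)$, and counting programs shows that subtraction changes only the constant factor. A large improvement must therefore share work among unrelated scalars. For Boolean circuits, sharing of this kind is called mass production and goes back to Uhlig [17].

After one vector is split into bits, an outer product becomes a thin matrix product. Such products can be computed with $n^{2+o(1)}$ operations, by work running from Coppersmith [4] to Uznański [18]. Brockett and Dobkin [3] use $n^2+o(n^2)$ multiplications for very thin products, and Lee [11] uses $O(n^2)$ for inner dimension up to $n^{0.17}$, but these two bounds do not count additions. The data structures of [1, 2] return any entry after subquadratic preprocessing, in time that is a small power of the inner dimension. None of these results bounds the number of additions per entry by a constant. We obtain the optimal constant, for thinner products, and use no multiplications.

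Our results concern outer products and thin products. For square matrices with short entries, Strassen-type methods already need only $o(n^3)$ additions.

### 1.2 Assumptions and Conventions

We compute $AX$, where $A$ is a known $n$-by-$d$ integer matrix and $X$ is a $d$-by-$m$ matrix of indeterminates. An outer product is the case $d=1$. A *program* is a straight-line sequence of additions and subtractions, both called additions, starting from 0 and the entries of $X$. It may depend on $A$, as the pointers of [5] do. We count neither copying nor the work of constructing the program. Every value computed is a *form*, meaning an integer linear combination of entries of $X$. Logarithms have base 2.

If the entries of $A$ have magnitude below $2^b$, we can replace each entry $x$ of $X$ by $x,2x,\ldots,2^{b-1}x$, using fewer than $bdm$ additions. Then $A$ becomes an $n$-by-$bd$ matrix with entries $0,\pm1$. We call this step *bit expansion*.

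Until Section 4.4, we assume that $A$ has entries $0,\pm1$ and that $d\ge4$. A number is *small* if it is at most $2^{(\log d)^{O(1)}}$. Products of boundedly many small numbers are small, and so is $2^{(\log w)^{O(1)}}$ when $w$ is small.

We use a theorem of Erdős and Sachs [6]: for $r,g\ge3$ there is an $r$-regular graph of girth at least $g$ with at most $4\sum_{i=1}^{g-2}(r-1)^i$ vertices.

## 2 Rearranging Sums of Products

An entry of $AX$ is a sum of $d$ products. We first show how to exchange these products among many entries, so that no position receives two from the same entry. We then show that what a position receives can be merged into a single product, up to terms that repeat many times.

### 2.1 Detours

Let $U$ be a finite set with a family of subsets called *blocks*. For functions on $U$, write $\varphi\equiv\varphi'$ if $\varphi-\varphi'=\sum_B t_B\mathbf 1_B$, where $B$ ranges over the blocks. The $t_B$ are integers for integer-valued functions and forms for form-valued functions.

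A *detour* for $u\in U$ is a function $\delta:U\to\{0,\pm1\}$ with $\delta(u)=0$ and $\delta\equiv\mathbf 1_u$. Detours are *disjoint* if their supports are.

**Example 2.1.** Let $U$ be a square array whose blocks are the rows and columns. Each cell has two disjoint detours. One is $-1$ on the rest of its row, and the other is $-1$ on the rest of its column.

**Rule 1.** *If each $u\in U$ has disjoint detours $\delta_{u1},\ldots,\delta_{ug}$, then any functions $\varphi_1,\ldots,\varphi_g$ satisfy $\varphi_1+\cdots+\varphi_g\equiv\varphi^*$, where*
$$\varphi^*(v)=\sum_{u\in U}\sum_{s=1}^g\delta_{us}(v)\varphi_s(u).$$
*For each $u$ and $v$, at most one coefficient $\delta_{us}(v)$ is nonzero.*

To see this, write $\varphi_s=\sum_u\varphi_s(u)\mathbf 1_u$ and replace $\mathbf 1_u$ by $\delta_{us}$.

### 2.2 Tiles and Mixtures

Let $L\ge16\log|U|$ be a multiple of 8. There are sets $S_u\subseteq\{1,\ldots,L\}$ of size $L/2$, one for each $u\in U$, with $|S_v\setminus S_u|\ge L/8$ whenever $u\ne v$. Indeed, greedy choice gives at least $2^{L/16}$ binary words of length $L/2$ at mutual distance at least $L/8$. Let each bit select one element from its own pair.

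Fix an integer $Q$ and let $Y=[Q]^{L+1}$, with coordinates $y_0,\ldots,y_L$. A *tile* is a submatrix of $AX$ with $Q^{L/2+1}$ rows and $Q^{L/2}$ columns. Give each $u\in U$ a tile. Index its rows by $y_0$ together with the coordinates in $S_u$, and its columns by the other $L/2$ coordinates. Its entries are then indexed by $Y$, and they can be written
$$F(u,y)=\sum_{s=1}^d a_{us}(y)\,x_{us}(y), \tag{1}$$
where $a_{us}(y)$ is an entry of $A$ and $x_{us}(y)$ is an entry of $X$.

A *mixture* is a function on $Y$ of the shape $\sum_u c_u\,a_{u,s(u)}\,x_{u,s(u)}$ with integers $c_u$. It takes one product from each tile. We say that a function *ignores* a coordinate if it does not depend on it.

**Rule 2.** *A mixture equals*
$$\alpha\xi-\sum_{u\ne v}c_u\,a_{u,s(u)}\,x_{v,s(v)},\qquad \alpha=\sum_u c_ua_{u,s(u)},\quad \xi=\sum_v x_{v,s(v)}.$$
*Here $\alpha$ is integer-valued with $|\alpha|\le\sum_u|c_u|$, and $\xi$ ignores $y_0$. Each cross term ignores at least $L/8$ of $y_1,\ldots,y_L$.*

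The identity follows by expanding $\alpha\xi$. The cross term for $(u,v)$ ignores every coordinate in $S_v\setminus S_u$.

**Example 2.2.** In miniature, with two tiles and two coordinates, the rule says that $a(y_1)x(y_2)+a'(y_2)x'(y_1)$ equals
$$\bigl(a(y_1)+a'(y_2)\bigr)\bigl(x(y_2)+x'(y_1)\bigr)-a(y_1)x'(y_1)-a'(y_2)x(y_2).$$
There are $Q^2$ points, but each cross term takes only $Q$ values.

### 2.3 Where Detours Come From

Our sets $U$ will be groups, and the blocks will be left cosets of certain subgroups. It is then enough to find detours for the identity, since left translation gives the rest. We identify finitely supported integer functions on a group with elements of its group ring.

**Rule 3.** *Let $V_0,V_1,V_2$ be nontrivial subgroups of order at most $q$. Suppose that $V_1\cap V_2=\{1\}$ and that the three generate the free product $V_0*\langle V_1,V_2\rangle$. Take their left cosets as blocks, and let $\bar V_i$ be the sum of the nonidentity elements of $V_i$. Then for $t\ge1$ the elements*
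$$w_\sigma=\bar V_0\bar V_{\sigma_1}\bar V_0\bar V_{\sigma_2}\cdots\bar V_0\bar V_{\sigma_t},\qquad\sigma\in\{1,2\}^t,$$
*are $2^t$ disjoint detours for the identity. Each $1-w_\sigma$ is a signed sum of at most $2tq^{2t}$ cosets.*

For a group element $x$, the sum $x+x\bar V_i$ is a coset, so $x\equiv-x\bar V_i$. Applying this for $2t$ rounds gives $1\equiv w_\sigma$ and the count of cosets. The terms of $w_\sigma$ are distinct reduced words of the free product. None is the identity, and each determines $\sigma$.

We need finite groups in which these detours survive. Let $E$ be a finite set in which some pairs are *joined*. For each $e\in E$ take a copy $P_e$ of $(\mathbb Z/2)^\kappa$. Let $W$ be generated by the $P_e$, with the sole further relations that $P_e$ and $P_f$ commute when $e$ and $f$ are not joined.

For $S\subseteq E$, let $\pi_S$ be the endomorphism of $W$ that fixes $P_e$ for $e\in S$ and sends the other $P_e$ to 1. Call its image $W_S$. The same kind of map shows that $W_S$ has the presentation obtained by restricting to $S$. Also, $W_S\cap W_{S'}=\{1\}$ for disjoint $S$ and $S'$.

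**Rule 4.** *For each $\ell\ge1$, the group $W$ has a quotient $\Gamma$ of order $2^{O(\kappa^3\ell)}$, with the constant depending only on $|E|$, such that:*

1. *Every $\pi_S$ is well defined on $\Gamma$.*
2. *Distinct products of at most $\ell$ elements of $\bigcup_e P_e$ remain distinct.*

The group $W$ is a right-angled Coxeter group on $\kappa|E|$ involutions. Take a basis vector $v_i$ for each. Let involution $i$ send $v_i$ to $-v_i$. For $j\ne i$, let it fix $v_j$ if $i$ and $j$ are required to commute, and send $v_j$ to $v_j+2v_i$ otherwise. By a theorem of Tits, this representation $\rho$ is faithful [9, §§5.3–5.4].

Each generator has absolute column sums at most 3. The products in item 2 therefore have matrix entries of magnitude at most $3^{\kappa\ell}$. Let $\Gamma$ be the image of the homomorphism
$$w\mapsto\bigl(\rho(\pi_Sw)\bmod 3^{\kappa\ell+1}\bigr)_{S\subseteq E}.$$
The order bound and item 2 follow. Item 1 holds because $\pi_{S'}\pi_S=\pi_{S'\cap S}$, so each $\pi_S$ preserves the kernel. We write $\Gamma_S=\pi_S(\Gamma)$.

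## 3 A Bounded Number of Additions per Entry

This section gives the cruder method that will fill the table. All its constants are absolute.

### 3.1 Summing the Cross Terms

Call a function on $Y$ a *term* if each of its values is 0 or plus or minus an entry of $X$, and it ignores at least $L/8$ of $y_1,\ldots,y_L$. A function that ignores a coordinate is cheap, because one evaluation serves $Q$ points. The difficulty is that different terms ignore different coordinates.

**Rule 5.** *Given $L$, there are $M,R\le2^{O(L\log L)}$ with the following property. If $Q\ge Rw$, then any $M$ functions, each a sum of at most $w$ terms, can be evaluated on all of $Y$ with at most 64 additions per value.*

*Proof.* Take a 4-regular graph of girth at least $L$, with $\nu\le3^L$ vertices and $2\nu$ edges. Orient the edges, and give each edge 30 independent random coordinates from $\{1,\ldots,L\}$. An edge misses a given set $J$ of at least $L/8$ coordinates with probability at most $(7/8)^{30}<1/50$. The expected number of pairs consisting of such a $J$ and a cycle all of whose edges miss $J$ is at most
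$$2^L3^L\sum_{i\ge L}(4/50)^i<1.$$
Fix a choice in which the edges missing any such $J$ form a forest.

Put one function on each edge, and start with $T(v)=0$ at each vertex. Consider a term $\varphi$ on edge $e$, and let $J$ be the set it ignores. If $e$ meets $J$, do nothing. Otherwise delete $e$ from the forest for $J$, and add $\varphi$ to $T(v)$ throughout the component containing the head of $e$. This changes $T(\text{head})-T(\text{tail})$ by $\varphi$ on $e$, by 0 on the other forest edges, and by 0 or $\pm\varphi$ on the edges that meet $J$.

After all terms are treated, the function on an edge equals $T(\text{head})-T(\text{tail})$ plus 30 functions, each ignoring one coordinate of that edge. All these functions are sums of at most $2\nu w$ terms. Apart from functions that ignore a coordinate, we have reduced $2\nu$ functions to $\nu$, at a cost of 31 additions per value.

Let $r=\lceil\log L\rceil$ and $M=2^r\nu$, and perform $r$ such rounds. They cost at most 62 additions per original value. At most $M/L$ functions remain. Write each as a sum of $L$ functions that ignore one coordinate apiece, which costs at most one more addition per original value.

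In all, at most $61M$ functions ignoring a coordinate have appeared, each with at most $(2\nu)^rw$ terms. Evaluate each directly, once for every $Q$ points. With $R=61(2\nu)^r$, this also costs at most one addition per original value. ∎

### 3.2 Counting the Additions

**Theorem 3.1.** *There is a small $n_0$ such that, if $A$ has entries $0,\pm1$ and $n,m\ge n_0$, then $AX$ can be computed with $O(nm)$ additions.*

*Proof.* Let $E$ have three elements, all joined, and let $d\le2^\kappa<2d$. Apply Rule 3 to the three groups $P_e$ with $t=\lceil\log d\rceil$, and Rule 4 with $\ell=2t$. We get a small set $U=\Gamma$ in which every element has $d$ disjoint detours. Each element lies in three blocks, and there are at most $3|U|/d$ blocks. Moreover, $\mathbf 1_u-\delta_{us}=\sum_Bc_{Bus}\mathbf 1_B$ with small $|c_{Bus}|$.

Take the least allowed $L$ and lay out $|U|$ tiles as in (1). Then
$$F(v,y)=\sum_{u,s}\delta_{us}(v)\,a_{us}x_{us}+\sum_{B\ni v}\ \sum_{s=1}^d\Bigl(\sum_uc_{Bus}\,a_{us}x_{us}\Bigr).$$
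The first sum is a mixture, and so is each sum in parentheses. It thus suffices to evaluate at most $4|U|$ mixtures and then make $6|U|$ additions for each $y$.

Apply Rule 2 to each mixture. For each $(y_1,\ldots,y_L)$, compute $\xi$ and its multiples by all possible values of $\alpha$. This takes a small number of additions, independent of $Q$, and serves all $Q$ values of $y_0$. The cross terms form a sum of a small number of terms, so Rule 5 applies. For a large enough small $Q$, a mixture therefore costs at most 66 additions per point, provided we process $M$ sets of $|U|$ tiles together. The total is at most $4\cdot66+6$ additions per entry.

Finally, pad $n$ to a multiple of $n_0=M|U|Q^{L/2+1}$ and $m$ to a multiple of $Q^{L/2}$. This at most doubles each dimension. ∎

## 4 Two Additions per Entry

We now build the table, without regard at first to the cost of filling it. Fix $\Delta=2^\kappa\ge4$. In this section all constants, including the exponent in "small," may depend on $\Delta$. By padding with zeros, we may take $d$ larger than any such constant.

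The construction has two parts. We first use Rule 1 twice, to write a batch of entries as a sum of functions that are constant on cosets, plus one irregular function with many duplicates. We then move all these summands onto the edges of one fixed graph, in such a way that the summands landing on an edge have the same duplicates.

### 4.1 The Graph and the Group

Take a $\Delta$-regular bipartite graph of girth greater than 200, for instance the bipartite double cover of an Erdős–Sachs graph. Let $E$ be its set of edges, so it has $2|E|/\Delta$ vertices. The blocks on $E$ are the stars, that is, the sets of all edges at one vertex.

Call $f$ a *child* of $e$ if there is a three-edge path $e,e',f$ that crosses $e$ from left to right. By the girth, $e$ and its descendants down to depth 30 are all distinct, and so form a tree.

Let $N_1(e)$ consist of the descendants at depths 8, 9 and 10. Let $N_2(e)$ consist of those at depths 13, 14 and 15, and put $N(e)=N_1(e)\cup N_2(e)$. Since $8+8>15$,
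$$f\in N(e)\quad\Longrightarrow\quad N(f)\cap\bigl(N(e)\cup\{e\}\bigr)=\emptyset. \tag{2}$$

Take the star at the right end of $e$, and subtract the stars at the left ends of its other edges. The result shows that $\mathbf 1_e$ is equivalent to the indicator of the children of $e$. A *cut* of $e$ is a subset of $N_1(e)$, or of $N_2(e)$, obtained from $\{e\}$ by repeatedly replacing an edge with its children. Thus
$$\mathbf 1_e\equiv\mathbf 1_C\quad\text{for every cut $C$ of $e$.} \tag{3}$$

Join two edges if one is a child or grandchild of the other, and form the group $W$ of Section 2.3. Given a quotient $\Gamma$ from Rule 4, put
$$U_e=\Gamma_{N_1(e)},\qquad U'_e=\Gamma_{N_2(e)},\qquad \Lambda_e=\Gamma_{N(e)\cup\{e\}}.$$
There are no joins between the sets $N_1(e)$, $N_2(e)$ and $\{e\}$. The maps $\pi_S$ therefore give $\Lambda_e=U_e\times U'_e\times P_e$. The blocks of $U_e$ are the left cosets of the groups $\Gamma_C$, for cuts $C\subseteq N_1(e)$. The blocks of $U'_e$ are defined in the same way from $N_2(e)$.

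**Rule 6.** *We can choose $\Gamma$ of order $d^{O(1)}$ so that the following holds for every $e$ and every $1\le t\le\lceil\log d\rceil$. In both $U_e$ and $U'_e$, the identity has $2^t$ disjoint detours whose supports have total size $2^{O(t)}$.*

*Proof.* We treat $N_1(e)$, since $N_2(e)$ is the same, and we work first in $W$. The set $N_1(e)$ splits into a constant number of branches. Each consists of an edge $f$ at depth 8 with its children and grandchildren. The group $W_{N_1(e)}$ is the direct product of the groups of the branches.

In the branch of $f$, let $V_0=P_f$. Let $V_1$ and $V_2$ be generated by the groups of the children and of the grandchildren, respectively. Both are finite, since no two edges at the same depth are joined. As $f$ is joined to everything else in its branch, Rule 3 applies and gives elements $w^f_\sigma$. Put
$$\delta_\sigma=1-\prod_f\bigl(1-w^f_\sigma\bigr).$$

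The product is an integer combination of products of cosets, one coset from each branch. Each such product is a coset of $W_C$ for a cut $C$, so $\delta_\sigma\equiv1$. The coefficients of $\delta_\sigma$ are $0,\pm1$. Every element of its support has a nontrivial component in some branch, and that component determines $\sigma$. So the $\delta_\sigma$ are disjoint detours.

Their supports consist of $2^{O(t)}$ products of $O(t)$ elements of $\bigcup_hP_h$. Now apply Rule 4 with $\ell=O(\log d)$. ∎

### 4.2 Preparing One Batch

Let $L=O(\log d)$ be the least multiple of 8 that is at least $16\log|\Gamma|$. We may assume $L\le d$. By Rule 6, every element of $U_e$ has $d$ disjoint detours.

Taking $t=\lceil\log L\rceil$ instead, every $u'\in U'_e$ has $L$ disjoint detours $\delta'_{u'1},\ldots,\delta'_{u'L}$. Their supports, together with $u'$, form a translate $u'D$ of one set $D$ of size $L^{O(1)}$. Each element shares such a translate with fewer than $|D|^2$ others. We can therefore color $U'_e$ greedily with $H=L^{O(1)}$ colors so that no translate repeats a color. Use the same $H$ for all $e$, and set
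$$K=\Delta^3(2|\Gamma|+1),\qquad Q=K^H,\qquad Z=[K]^{(L+1)H}.$$
Let $I$ be a set of size $|Z|/\Delta$.

An *$e$-batch* consists of $|U_e||U'_e|$ tiles with disjoint rows and the same columns. It has $|\Lambda_e||I|$ entries.

**Rule 7.** *The entries of any $e$-batch can be arranged as a function $F$ on $\Lambda_e\times I$ so that*
$$F=G+\sum_{C}\varphi_C$$
*at all but a fraction $1/\Delta$ of the points. Here $C$ ranges over the cuts of $e$, all values are forms, and:*

1. *$\varphi_C(\lambda p,i)=\varphi_C(\lambda,i)$ whenever $p\in P_h$ with $h\in C$.*
2. *There are permutations $\psi_\lambda$ of $I$ such that $G(\lambda p,\psi_{\lambda p}(j))=G(\lambda,\psi_\lambda(j))$ whenever $p\in P_e$.*

*Proof.* We proceed in four steps.

*Arrange.* Name the first $H$ coordinates of $Z$ by the colors. For each $u'\in U'_e$, divide all the coordinates of $Z$ into parts $0,\ldots,L$ of size $H$. Make part 0 contain the color of $u'$, and for $s\ge1$ make part $s$ contain the colors on the support of $\delta'_{u's}$. This is possible because these sets of colors are disjoint. The parts identify $Z$ with $Y$, in a way that depends on $u'$.

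Give each pair $(u,u')$ a tile. For each $u'$, lay out its $|U_e|$ tiles as in Section 2.2. The batch becomes a function $F(u,u',z)$.

*Merge the products.* For fixed $u'$ and $z$, apply Rule 1 on $U_e$ to the $d$ summands of (1). For each $(u,u')$ this leaves a mixture with coefficients $0,\pm1$. By Rule 2, the mixture equals
$$\alpha\xi+\theta_1+\cdots+\theta_L.$$
Here $|\alpha|\le|\Gamma|$, the function $\xi$ ignores part 0 of $u'$, and $\theta_s$ ignores part $s$ of $u'$.

*Move the cross terms.* For fixed $u$ and $z$, apply Rule 1 on $U'_e$ to $\theta_1,\ldots,\theta_L$. This leaves
$$G_0(u,v',z)=(\alpha\xi)(u,v',z)+\sum_{u',s}\delta'_{u's}(v')\,\theta_s(u,u',z).$$
The two uses of Rule 1 removed only combinations of coset indicators. Collecting them by cut gives $F=G_0+\sum_C\varphi_C$, where $\varphi_C$ is invariant under right multiplication of $(u,u')$ by $\Gamma_C$.

In the formula for $G_0$, everything except $\alpha$ ignores the coordinate named by the color of $v'$. On each line in that direction, $G_0$ therefore takes at most $2|\Gamma|+1$ values. So for each $(u,v')$ it takes at most $|Z|/\Delta^3$ values in all.

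*Match the duplicates.* Choose one uniformly random bijection between $Z$ and $P_e\times I$. This turns the domain into $\Lambda_e\times I$ and gives item 1.

Fix $(u,v')$. For a level set $J\subseteq Z$ of $G_0(u,v',\cdot)$, let $J_p$ count its members in the layer $\{p\}\times I$. This count is hypergeometric, with mean $|J|/\Delta$ and variance at most its mean. We can match layer 1 with layer $p$ so that only $\frac12\sum_J|J_p-J_1|$ pairs have unequal values. By Cauchy–Schwarz, the expected number of such pairs is at most
$$\sum_J\sqrt{|J|/\Delta}\ \le\ \sqrt{\frac{|Z|}{\Delta^3}\cdot\frac{|Z|}{\Delta}}\ =\ \frac{|I|}{\Delta}.$$

Fix a bijection that meets this bound on average over all $\lambda=(u,v',p)$. Let $\psi_\lambda$ be the corresponding matching, and define
$$G(\lambda,\psi_\lambda(j))=G_0\bigl((u,v',1),j\bigr).$$
Then $G$ satisfies item 2, and it differs from $G_0$ on at most a fraction $1/\Delta$ of the points. ∎

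A *copy* of a batch uses the same rows of $A$ with other columns of $X$. Renaming the indeterminates carries Rule 7 to every copy, with the same permutations.

### 4.3 Combining the Batches

The permutations in Rule 7 depend on $A$, and we know nothing about their structure. Property (2) keeps the permutations of different edges from interfering with one another.

**Theorem 4.1.** *There are small $n_1,m_1$ with the following property. If $A$ is $n_1$-by-$d$ with entries $0,\pm1$ and $X$ is $d$-by-$m_1$, then there is a table of at most $4n_1m_1/\Delta$ forms such that every entry of $AX$ is a sum of at most three table entries.*

*Proof.* Choose an $e$-batch for each $e\in E$, and let $\psi^e_\lambda$ be its permutations. Put $\Omega=\Gamma\times I^E$, which has small size. For $\omega=(\gamma,(i_f)_{f\in E})\in\Omega$, define
$$\gamma_e=\pi_{N(e)\cup\{e\}}(\gamma)\in\Lambda_e,\qquad j_e=(\psi^e_{\gamma_e})^{-1}(i_e).$$

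An *$h$-move* replaces $\gamma$ by $\gamma p$ for some $p\in P_h$, keeps $i_f$ for all $f\ne h$, and changes $i_h$ so that $j_h$ stays the same. The $h$-moves divide $\Omega$ into classes of size $\Delta$.

For each $e$, define
$$\mathrm{name}_e(\omega)=\Bigl(\gamma\gamma_e^{-1},\ (j_f)_{f\in N(e)},\ (i_f)_{f\notin N(e)\cup\{e\}}\Bigr).$$
We need two facts about names.

First, $\omega\mapsto(\mathrm{name}_e(\omega),\gamma_e,i_e)$ is a bijection from $\Omega$ onto
$$\bigl(\ker\pi_{N(e)\cup\{e\}}\times I^{E\setminus\{e\}}\bigr)\times\Lambda_e\times I.$$
To invert it, recover $\gamma$ by multiplication, and then recover $i_f=\psi^f_{\gamma_f}(j_f)$ for $f\in N(e)$.

Second, an $h$-move with $h\in N(e)\cup\{e\}$ does not change $\mathrm{name}_e$. Such a move multiplies both $\gamma$ and $\gamma_e$ on the right by $p$, so it preserves $\gamma\gamma_e^{-1}$. It preserves every $i_f$ that appears in the name, because those have $f\ne h$. Now let $f\in N(e)$. If $f=h$, then $j_f$ is preserved by definition. Otherwise (2) gives $h\notin N(f)\cup\{f\}$. Then $\gamma_f$ and $i_f$ are unchanged, and so is $j_f$.

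For each $e$, place copies of the $e$-batch side by side, one for each name. Let $\Phi(e,\omega)$ be the entry at $(\gamma_e,i_e)$ in the copy $\mathrm{name}_e(\omega)$. By the first fact, $\Phi$ lists every entry of every copy exactly once. Outside a fraction $1/\Delta$ of the pairs $(e,\omega)$, Rule 7 gives
$$\Phi(e,\omega)=G_e(\omega)+\sum_C\varphi_{e,C}(\omega).$$
By the second fact and the two items of Rule 7, $G_e$ is unchanged by $e$-moves, and $\varphi_{e,C}$ is unchanged by $h$-moves for every $h\in C$.

Now fix $\omega$ and regard the right side as a function on $E$. Use (3) to transfer each $\varphi_{e,C}(\omega)$ from $e$ to the edges of $C$. This changes the function by a combination of stars, with some coefficient $T(v,\omega)$ at each vertex $v$. For every nonexceptional pair $(h,\omega)$, where $h$ has ends $v$ and $v'$, we obtain
$$\Phi(h,\omega)=T(v,\omega)+T(v',\omega)+R_h(\omega),\qquad R_h=G_h+\sum_{(e,C):\,h\in C}\varphi_{e,C}.$$
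Every summand of $R_h$ is unchanged by $h$-moves. Hence $R_h$ takes at most $|\Omega|/\Delta$ values.

Put into the table the values of $T$, the values of the $R_h$, and the exceptional entries. As fractions of the $|E||\Omega|$ entries served, these amount to at most $2/\Delta$, $1/\Delta$ and $1/\Delta$.

It remains to cover a rectangle. The copies used for one edge $e$ form a submatrix with $|\Omega|$ entries, so both of its sides divide $|\Omega|$. Take $n_1=|E||\Omega|$ and $m_1=|\Omega|$. Divide $AX$ into $|E|$ squares of side $|\Omega|$, one per edge. Cut the square for $e$ into $|\Omega|$ submatrices of the shape required for $e$. Apply the construction $|\Omega|$ times, each time to one submatrix from every square. ∎

### 4.4 Cost of the Complete Algorithm

The table is itself a thin matrix product, so Theorem 3.1 can fill it.

**Theorem 4.2.** *For every $\epsilon>0$ there is a $c$ with the following property. Let $A$ be an $n$-by-$d$ integer matrix with entries of magnitude below $2^b$, and let $X$ be $d$-by-$m$. If*
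$$n,m\ \ge\ 2^{(\log 4bd)^c},$$
*then some program computes $AX$ with at most $(2+\epsilon)nm$ additions.*

*Proof.* Perform bit expansion, and write $d$ for the new inner dimension, padded to at least 4. Pad $n$ and $m$ to multiples of $n_1$ and $m_1$. If $n$ and $m$ exceed a suitable small number, these steps add only $O(nm/\Delta)$ to the final count.

Apply Theorem 4.1 to each group of $n_1$ rows. Once we fix which table entries sum to which entries of $AX$, the coefficients of the table are an integer solution of a linear system of small size. A rational linear system that has an integer solution has one whose bit length is polynomial in that of the system [16, §5.2]. We may therefore assume that all coefficients have a small number $b'$ of bits.

Stack the coefficient vectors of all these tables, and pad with zero rows. This gives a matrix $A'$ with $\lceil4nm_1/\Delta\rceil$ rows and $dm_1$ columns. Regard each group of $m_1$ columns of $X$ as one column of a matrix $X'$. Then $A'X'$ contains every table entry that we need.

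After bit expansion, this product has the small inner dimension $dm_1b'$. The threshold of Theorem 3.1 for that dimension is again small. So if $n$ and $m$ exceed a suitable small number, $A'X'$ costs $O(nm/\Delta)$ additions, including its bit expansion. The constants in both $O(nm/\Delta)$ bounds are absolute.

Another $2nm$ additions produce $AX$. Choose $\Delta$ large enough for $\epsilon$, and then choose $c$. ∎

**Example 4.3.** Take an outer product with $b=j\log n$ for a fixed $j$. The bound of [5] is about $j$ additions per product, while Theorem 4.2 gives $2+o(1)$ however large $j$ is. With $b=(\log n)^3$, the two bounds are about $(\log n)^2$ and $2+o(1)$.

The program uses no shifts. It subtracts only while preparing the table. If $-X$ is also supplied, we can compute each of those values with both signs and avoid subtraction altogether. The program is valid in every abelian group, so intermediate overflow is harmless in wraparound arithmetic. It also applies to additively homomorphic ciphertexts, where the method of [5] has been used [14].

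## 5 A Lower Bound on the Number of Additions

One addition per product is needed just to produce the outputs. We show that almost as many other steps are needed. If there were few other steps, the vector would have to satisfy many linear relations with a short description, and most vectors do not.

Here we allow the program free shifts, as [5] does. A step may compute $\pm2^sv\pm2^{s'}w$ from earlier values, with $|s|,|s'|\le n$. Each output need only be produced up to such a factor $\pm2^s$.

**Theorem 5.1.** *There is an absolute constant $c_1$ such that the following holds for $b\le n$. For all but a fraction $O(1/n)$ of the vectors $a\in\{0,\ldots,2^b-1\}^n$, every program that computes all $a_ix_j$, for $1\le i,j\le n$, has at least*
$$\Bigl(2-\frac{c_1\log n}{b}\Bigr)n^2$$
*steps.*

*Proof.* We may assume $b\ge5\log n$, since otherwise the bound is trivial for $c_1\ge10$. Discard the vectors in which some $a_i$ is zero or a power of 2, or some ratio $a_i/a_{i'}$ with $i\ne i'$ is a power of 2. They form a fraction at most $n^2(b+1)/2^b=O(1/n)$.

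The products now come from $n^2$ distinct *output steps*. Let $q$ be the number of other steps. We may assume $q\le n^2$.

Introduce a rational unknown $y_{ij}$ for each product. Introduce an *auxiliary* unknown for each input and each nonoutput step. Write down only the $n^2$ equations that describe the output steps. They determine the $y_{ij}$ successively from the auxiliary unknowns, so their solution space has dimension $q+n$.

Let $\mathcal V_j\subseteq\mathbb Q^n$ consist of the vectors that occur as column $j$ of $(y_{ij})$ in a solution whose other columns are zero. Running the program with $x_j=1$ and the other inputs zero shows that $a\in\mathcal V_j$. The projection of the solution space to the unknowns $y_{ij}$ contains the direct sum of the $\mathcal V_j$. Therefore
$$\sum_j\dim\mathcal V_j\le q+n. \tag{4}$$

Let $e_j$ be the number of equations that mention column $j$. Then $1\le e_j\le n^2$ and $\sum_je_j\le3n^2$. Set the other columns to zero. Each equation not mentioning column $j$ then either is trivial, or makes an auxiliary unknown zero, or makes one auxiliary unknown $\pm2^s$ times another, with $|s|\le2n$. In the general solution of these equations, each auxiliary unknown is either 0 or $\pm2^s$ times a free parameter, with $|s|=O(n^3)$.

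Substitute this solution into the remaining $e_j$ equations. Then $\mathcal V_j$ is the projection of the solution space of a system of $e_j$ equations in $n$ unknowns and at most $2e_j$ parameters. Each equation has at most three terms, and each coefficient is $\pm2^s$ with $|s|=O(n^3)$. For $e\le n^2$ there are at most $n^{c_0e}$ such systems with $e$ equations, where $c_0$ is absolute.

A subspace of dimension $r$ contains at most $2^{br}$ of our $2^{bn}$ vectors, since some $r$ coordinates determine the rest. Discard every vector lying in a subspace that is described by $e$ such equations and has $b(n-r)\ge(c_0+1)e\log n$. This removes a fraction at most $\sum_{e\ge1}n^{-e}=O(1/n)$.

For each remaining vector, and for every program and every $j$,
$$\dim\mathcal V_j\ge n-(c_0+1)\,e_j\,\frac{\log n}{b}.$$
By (4), $q\ge n^2-n-3(c_0+1)n^2(\log n)/b$. Add the $n^2$ output steps, and use $b\le n$ to absorb the term $n$. ∎

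Theorems 4.2 and 5.1 together give the exact constant.

**Theorem 5.2.** *Suppose that $b/\log n\to\infty$ and $\log b\le(\log n)^{o(1)}$. Then the least number of additions for the outer product of a vector of $n$ integers of $b$ bits with $n$ indeterminates is $(2+o(1))n^2$, both in the worst case and for almost all vectors.*

We do not know whether the constant is still 2 when $b$ is a small fixed power of $n$.

## 6 Attribution

The problem, and the practice of charging for additions while reusing duplicates through pointers, come from Cussen and Ullman [5]. Rule 2 is an instance of the aggregation of products used by Pan [12] and Schönhage [15]. Writing an entry of a thin product as shared values plus a private product is central to Alman and Vassilevska Williams [1], and is explicit in Karingula and Lovett [10]. Detours are the disjoint repair groups of coding theory [7]. Sergeev has proved lower bounds of about two additions per output over $GF(2)$, for matrices in which all sets of rows up to a certain size are independent; see the account in [8]. Theorem 5.1 is related in spirit, but counts descriptions instead. To our knowledge, the three-entry table of Theorem 4.1 and the resulting exact constant are new.
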